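# The Least Squares Pareto Frontier of Geographic Spines Is Convex up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2020 Census Disclosure Avoidance System adds noise to the counts of a hierarchy of geographic units called the spine. A spine that serves one family of areas well can serve another badly. This paper characterizes the achievable trade-offs up to an absolute constant, when the spine may be any tree on the blocks, the noise is Gaussian or Laplace, and counts are estimated by weighted least squares. For every finite mixture of spines, we prove that one spine answers every linear query with at most a constant times its variance under the mixture. This follows from a minimax theorem, which also gives a geometric formula, up to a constant, for the best worst-case variance. We then show that one spine matches any additive Gaussian mechanism that preserves the total and has nonpositively correlated block errors, within a constant on all unions of blocks at once. For Gaussian noise, a semidefinite program therefore determines within a constant how closely a spine can meet given variance targets for such areas. The proofs establish that the spines exist. They do not construct them efficiently, and the constants are large.

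## 1. Introduction

The Disclosure Avoidance System (DAS) of the 2020 Census protects respondents by adding independent noise to the counts of nested geographic units, or *geounits* [1]. The geounits form a rooted tree, the *spine*, whose leaves are census blocks and whose layers are called *geolevels*. Each geounit receives a share of the privacy-loss budget (PLB), and the shares along any path from the root to a block sum to at most one.

Many important areas, such as tribal areas, towns and school districts, cut across the conventional spine. The accuracy of these *off-spine entities* (OSEs) depends strongly on the tree [10, 12]. Because they overlap one another, no spine contains all of them.

Cumings-Menon et al. [12] made the spine itself an object of optimization. They give a greedy method that regroups geounits, with priority for the entity that is farthest from the spine. They also give a rule for bypassing a geounit that, under Laplace noise, raises the least squares variance of no query. Both methods treat accuracy as a vector with one entry for each entity, and both are local. They leave open which accuracy vectors can be reached when the whole tree and all of its PLB shares are free.

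For unrestricted Gaussian mechanisms the corresponding question is a convex program [29]. For spines it is not, since an average of variance matrices of spines need not come from a spine. Thus it is conceivable that every weighted average of the entities' errors can be made small, while every single spine fails some entity badly.

### 1.1. Contributions

We show that this can happen only to the extent of a constant factor. As in the variance analysis of [12], we use continuous noise and the weighted least squares (WLS) estimator, which can be computed at census scale [13, 16]. We do not model nonnegativity or integrality constraints, and geounits need not be contiguous.

First, suppose that spines on the same blocks have variance matrices $\Sigma_1,\dots,\Sigma_K$, and let $w$ be a probability vector. Theorem 2 provides one spine, with the same global PLB, whose variance matrix satisfies
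$$\Sigma\preceq C\sum_i w_i\Sigma_i .$$
The constant $C$ depends on neither $K$ nor the number of blocks. By comparison, simply keeping the spine of largest weight gives the factor $K$.

Second, this inequality comes from a minimax theorem, Theorem 1. For any compact convex set of workloads, the best worst-case error of one spine is within a constant of the worst-case error when each workload gets its own spine. Both are given, up to a constant, by an explicit integral.

Third, for Gaussian noise and queries that count unions of blocks, Theorem 3 describes the frontier, up to a constant, by a semidefinite program of polynomial size. On these queries, a spine is as accurate, up to a constant, as any additive Gaussian mechanism that preserves the total and has nonpositively correlated block errors. For $\rho\le1$, this extends to all unbiased mechanisms with those two properties that satisfy $\rho$-zero-concentrated differential privacy ($\rho$-zCDP).

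Earlier work on hierarchical mechanisms [18] tunes the PLB on a given tree or the branching factors of a regular tree [11, 14, 20, 26]. We know of no earlier constant-factor guarantee that holds over all trees and for every query simultaneously. For a single workload, our integral is a majorizing measure functional, and the argument is close to the chaining of Talagrand [28] and Bednorz [3, 4]. The new content is that one tree serves all workloads.

The closest simultaneous results concern thin trees. Harvey and Olver [17] obtain spectrally thin trees from the Kadison–Singer theorem of Marcus, Spielman and Srivastava [22]. Anari and Oveis Gharan [2] first add an auxiliary matrix that lowers effective resistances. The recent proof of the strong thin tree conjecture [25] selects such a matrix by a fixed point argument. We use devices of both kinds. Those theorems place no bound on the lengths of paths in the tree, so they do not control the PLB.

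### 1.2. Paper Outline

Section 2 collects rounding and minimax tools, and Section 3 expresses the variance of a spine as an energy. Section 4 gives a lower bound for every spine. Section 5 finds one fractional spine that is good for all workloads, and Section 6 rounds it one geolevel at a time. A constant loss at each geolevel would compound, so the construction is arranged to make these losses add. Sections 7 and 8 derive the consequences for the Pareto frontier and for OSEs.

### 1.3. Notation

The set of blocks is $X$, with $n=\mathrm{Card}(X)\ge2$. The standard basis of $\mathbb R^X$ is $\{e_x\}$, and $\mathbf 1_E$ is the indicator of $E\subseteq X$. We write $b^{\otimes2}=bb^\top$ and $\langle G,M\rangle=\operatorname{tr}(GM)$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite (PSD), and $\oplus$ denotes a block diagonal sum. For a probability vector $\mu$ on $X$, let $\mathbb E_\mu f=\sum_x\mu(x)f(x)$.

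The parameter $p$ equals $1$ for Gaussian noise and $2$ for Laplace noise, and
$$a=1/(p+1).$$
The letter $C$ denotes an absolute constant that may change from line to line.

## 2. Rounding and Minimax Results

### 2.1. Rounding Sums of Matrices

We use the following form of the Kadison–Singer theorem, for matrices of any rank.

**Lemma 1.** (Theorem 1.1 of [19]; see also [5, 22]) *Let $Z_1,\dots,Z_m$ be PSD matrices with $\sum_iZ_i\preceq I$ and $\operatorname{tr}Z_i\le\varepsilon\le1$. Then there are signs $\sigma_i\in\{-1,1\}$ with $\|\sum_i\sigma_iZ_i\|\le5\sqrt\varepsilon$.*

The statement in [19] has a smaller constant and is for rational matrices. The real case follows by approximation. The extension of [22] beyond rank one is due to Cohen and to Brändén, as described in [5].

The next lemma follows by the usual rounding of one binary digit at a time [21]. Let $c_0=2500$.

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be PSD with $\operatorname{tr}Z_i\le1$, let $w_i\ge0$, and let $W=\sum_iw_iZ_i$. Then there are nonnegative integers $n_i$ with*
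$$\tfrac12W-c_0I\preceq\sum_in_iZ_i\preceq2W+c_0I .$$

*Proof.* Put $N=W+2c_0I$ and $\tilde Z_i=N^{-1/2}Z_iN^{-1/2}$. Then $\sum_iw_i\tilde Z_i\preceq I$ and $\operatorname{tr}\tilde Z_i\le1/(2c_0)$. Round the weights down to multiples of $2^{-l_0}$, with $l_0$ so large that this sum moves by at most $1/4$ in norm.

For $l=l_0,\dots,1$, consider the weights that are odd multiples of $2^{-l}$. While the current sum is at most $2I$, Lemma 1 applies to the corresponding matrices $2^{-l-1}\tilde Z_i$. Add $\sigma_i2^{-l}$ to these weights. All weights become nonnegative multiples of $2^{-l+1}$, and the sum moves by at most $10\,(2^{-l-1}/(2c_0))^{1/2}$.

These bounds total less than $1/4$, so the sum always stays below $2I$. The final integers satisfy $-N/2\preceq\sum_in_iZ_i-W\preceq N/2$. ∎

### 2.2. Minimax Inequalities

**Lemma 3.** (Fan [15], Sion [27]) *Let $\Theta$ and $\mathcal Q$ be nonempty convex subsets of Euclidean spaces, with $\Theta$ compact.*

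1. *Let $\Lambda(\theta',\theta)$ be a real function on $\Theta\times\Theta$ that is concave in $\theta'$ and lower semicontinuous in $\theta$. Then some $\theta^*$ satisfies $\Lambda(\theta',\theta^*)\le\sup_\theta\Lambda(\theta,\theta)$ for all $\theta'$.*
2. *Let $f$ be continuous on $\Theta\times\mathcal Q$, concave in its first argument and convex in its second. Then $\sup_\Theta\inf_{\mathcal Q}f=\inf_{\mathcal Q}\sup_\Theta f$.*

## 3. Representing the Variance of a Spine

Neighboring databases differ by moving one person to another block, so the total population is public. We measure one count in each geounit. Remark 1 treats a noisy root and full histograms.

**Definition 1.** A *spine* $\mathcal T$ is a rooted tree with leaf set $X$, together with a PLB share $\gamma_v\ge0$ for each non-root vertex $v$. The shares along each path from the root to a block sum to at most one. We identify $v$ with the set of blocks below it and write $v^-$ for its parent.

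The root count is known exactly. When $\gamma_v>0$, the count of $v$ is observed with independent noise. The noise is $\mathrm N(0,1/(\rho\gamma_v))$ if $p=1$, and Laplace with scale $2/(\epsilon\gamma_v)$ if $p=2$. Moving a person changes counts along two paths, so these mechanisms satisfy $\rho$-zCDP [6] and $\epsilon$-differential privacy, respectively, as in [12, Theorem 3].

We consider only spines for which all block counts are estimable. The variance matrix of their WLS estimates is $\Sigma_{\mathcal T}/\rho$ or $8\Sigma_{\mathcal T}/\epsilon^2$, where $\Sigma_{\mathcal T}$ is the variance matrix under noise variances $\gamma_v^{-p}$. We work with $\Sigma_{\mathcal T}$ from now on.

A *workload* is a PSD matrix $G=\sum_kg_k^{\otimes2}$. Its error $\langle G,\Sigma_{\mathcal T}\rangle$ is the sum of the variances of the linear queries $g_k\in\mathbb R^X$.

**Lemma 4.** *With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$,*
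$$g^\top\Sigma_{\mathcal T}g=\min\Big\{\sum_v\frac{(\psi(v)-\psi(v^-))^2}{\gamma_v^{\,p}}\;:\;\psi(x)=g(x)\text{ for all }x\in X\Big\},\tag{1}$$
*where $\psi$ ranges over real functions on the vertices. Moreover, the following hold.*

1. *Suppose all shares are positive and each vertex is assigned a vector $q(v)\in\mathbb R^X$, with $q(x)=e_x$ for blocks. Then $\Sigma_{\mathcal T}\preceq\sum_v(q(v)-q(v^-))^{\otimes2}/\gamma_v^p$.*
2. *$(e_x-e_y)^{\otimes2}\preceq2\Sigma_{\mathcal T}$ for all $x,y\in X$.*
3. *$\Sigma_{\mathcal T}\mathbf 1=0$, and the off-diagonal entries of $\Sigma_{\mathcal T}$ are nonpositive.*

*Proof.* A linear combination of the root count and the measurements is unbiased for $g$ exactly when its coefficients along the path to each block $x$ sum to $g(x)$. Let $\psi(v)$ be the partial sum down to $v$. Then (1) is the Gauss–Markov theorem.

For the first claim take $\psi(v)=g^\top q(v)$. For the second, apply Cauchy–Schwarz along the path from $x$ to $y$, on which $\sum\gamma_v^p\le2$. For the third, a constant $\psi$ has zero energy. Also, replacing $\psi$ by $|\psi|$ does not increase the energy, so $e_x+e_y$ has at most the variance of $e_x-e_y$ when $x\ne y$. ∎

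**Example 1.** Let $p=1$ and $X=\{1,2,3,4\}$. Give share $1/2$ to each block and to the geounits $\{1,2\}$ and $\{3,4\}$. By (1), the area $\{1,2\}$ has variance $2/3$, while $\{1,3\}$ has variance $2$. Choosing among the three pairings uniformly at random gives every pair variance $14/9$. The spine that gives share $1$ to each block gives every pair variance $1$. Thus the best substitute for a mixture need not be one of its members.

## 4. A Lower Bound for Every Spine

For a workload $G$, let $\|b\|_G^2=b^\top Gb$ and
$$d(x,y)=\|e_x-e_y\|_G^{2a}.$$
Since $2a\le1$, the function $\|\cdot\|_G^{2a}$ is subadditive and $d$ is a pseudometric. Let $\delta$ be its diameter, and let $B(x,s)$ be the closed ball of radius $s$ about $x$.

**Definition 2.** For a probability vector $\mu$ with positive entries, let
$$H(G,\mu)=\sum_x\mu(x)\int_0^\delta\mu(B(x,s))^{-a}\,ds,\qquad H(G)=\sup_\mu H(G,\mu).$$

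**Lemma 5.** *Every spine and every workload satisfy $H(G)^{p+1}\le C\langle G,\Sigma_{\mathcal T}\rangle$.*

*Proof.* Fix $\mu$ and write $G=\sum_kg_k^{\otimes2}$. Let $\psi_k$ attain the minimum in (1) for $g_k$, and put
$$\ell_v=\Big(\sum_k(\psi_k(v)-\psi_k(v^-))^2\Big)^a,\qquad m_v=\mu(v).$$
Then $d(x,y)$ is at most the sum of $\ell_v$ over the geounits containing exactly one of $x$ and $y$. Also, $\sum_v\ell_v^{p+1}/\gamma_v^p=\langle G,\Sigma_{\mathcal T}\rangle$ and $\sum_v\gamma_vm_v\le1$. Hölder's inequality gives
$$\sum_v\ell_vm_v^{1-a}\le\langle G,\Sigma_{\mathcal T}\rangle^a.\tag{2}$$

Place the blocks in depth-first order around the circle $\mathbb R/\mathbb Z$, giving $x$ an arc of length $\mu(x)$. Let $f(z)$ be the block at position $z$. Each geounit occupies an arc, so
$$\int_0^1d(f(z),f(z+\tau))\,dz\le2\sum_v\ell_v\min(\tau,m_v).$$

For $0<\kappa\le1/2$, let $s_x(\kappa)$ be the least $s$ with $\mu(B(x,s))\ge\kappa$. The blocks at distance less than $s_x(\kappa)$ from $x$ have mass less than $\kappa$. Hence $s_{f(z)}(\kappa)\le\kappa^{-1}\int_0^{2\kappa}d(f(z),f(z+\tau))\,d\tau$. Integrating over $z$ gives
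$$\sum_x\mu(x)s_x(\kappa)\le8\sum_v\ell_v\min(\kappa,m_v).$$

For $0<m\le1$, we have $m^{-a}\le2+2\sum_{i\ge1}2^{ai}\,\mathbf 1[m<2^{-i}]$. Therefore
$$H(G,\mu)\le2\delta+16\sum_v\ell_v\sum_{i\ge1}2^{ai}\min(2^{-i},m_v)\le2\delta+C\sum_v\ell_vm_v^{1-a}.$$
Lemma 4 gives $\delta\le(2\langle G,\Sigma_{\mathcal T}\rangle)^a$, and (2) bounds the last sum. ∎

## 5. Defining a Fractional Spine

Until Theorem 1, let $\mathcal G$ be a nonempty compact convex set of positive definite workloads, each with $H(G)\le1$. Set
$$R=8000,\qquad\eta=1/(8R),$$
so that $R^a\ge20$. Let $J$ be the least integer with $R^J\ge2n$. The root will be geolevel $0$, and the blocks will be geolevel $J$.

Let $\Theta$ be the compact convex set of pairs $\theta=(G,\mu)$, where $G\in\mathcal G$ and $\mu$ is a probability vector with all entries at least $1/(2n)$. The objects defined below depend on $\theta$.

### 5.1. Radii and Candidate Parents

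Let $\nu_j=6R^j\mu$ for $0\le j\le J$. For $0\le j<J$, define
$$r_j(x)=R^{-j}+\int_0^\infty\big(1-R^j\mu(B(x,s))\big)_+\,ds,\qquad t_j(x)=R^{aj}r_j(x),$$
$$P_j(x,y)=\frac{\mu(y)\,(3r_j(x)-d(x,y))_+}{\sum_z\mu(z)\,(3r_j(x)-d(x,z))_+}.$$
The radius $r_j(x)$ is a continuous version of the radius at which the ball about $x$ reaches mass $R^{-j}$, which is used in [3].

Each geounit will be labeled by a block. A geounit in geolevel $j+1$ with label $x$ will receive a share proportional to $t_j(x)$, and $P_j(x,\cdot)$ is a distribution over labels for its parent. The number $\nu_j(y)$ is the fractional amount of label $y$ present in geolevel $j$.

**Lemma 6.** *For every $\theta\in\Theta$, the following hold.*

1. *$r_j(x)$ is positive, nonincreasing in $j$, and continuous in $\theta$. Also, $r_j(y)\le r_j(x)+d(x,y)$.*
2. *$\mu(B(x,2r_j(x)))>R^{-j}/2$.*
3. *$P_j(x,y)\le\nu_j(y)$, and $P_j(x,y)>0$ exactly when $d(x,y)<3r_j(x)$.*
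4. *$\sum_{j<J}\mathbb E_\mu t_j\le4$.*

*Proof.* Positivity and monotonicity are immediate. Continuity follows by dominated convergence, because $B(x,s)$ is locally constant in $\theta$ for all but finitely many $s$. The Lipschitz bound follows from $B(x,s)\subseteq B(y,s+d(x,y))$.

If the second claim failed, the integrand would be at least $1/2$ on $[0,2r_j(x)]$, giving $r_j(x)\ge R^{-j}+r_j(x)$. So the denominator of $P_j$ is at least $r_j(x)R^{-j}/2$, which gives the third claim.

Finally, the integrand vanishes for $s\ge\delta$, and $\sum_jR^{aj}(1-R^jm)_+\le2m^{-a}$. Thus $\sum_j\mathbb E_\mu t_j\le\sum_jR^{(a-1)j}+2H(G,\mu)\le4$. ∎

### 5.2. The Cost of a Fractional Spine

To use Lemma 4, we need a vector for each geounit. To use Lemma 2, we need a matrix that dominates each candidate edge.

**Definition 3.** A *certificate* for $\theta$ consists of probability vectors $q_j(x)\in\mathbb R^X$, for $0\le j\le J$ and $x\in X$, and PSD matrices $S_0,\dots,S_{J-1}$. We require that $q_J(x)=e_x$, that $q_0(x)$ not depend on $x$, and that the matrices
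$$M_j(x,y)=\frac{(q_{j+1}(x)-q_j(y))^{\otimes2}}{t_j(x)^p}$$
satisfy
$$M_j(x,y)\preceq S_j\quad\text{whenever }P_j(x,y)>0.\tag{3}$$

Given a certificate, define $V_0(x)=0$ and
$$V_{j+1}(x)=\sum_yP_j(x,y)\big(M_j(x,y)+\eta V_j(y)\big).\tag{4}$$
Thus $V_j(x)$ is the expected cost of a random path to the root, discounted by $\eta$ at each step. The *cost* of the certificate is the PSD matrix
$$F=\sum_{j=1}^J\sum_x\nu_j(x)V_j(x)+\sum_{j=0}^{J-1}S_j .$$
For fixed $\theta$, the certificates form a nonempty convex set. For each PSD matrix $G'$, the function $\langle G',F\rangle$ is convex on this set.

**Lemma 7.** *Every $\theta=(G,\mu)\in\Theta$ has a certificate with $\langle G,F\rangle\le C$.*

*Proof.* *Step 1: nets.* For $j<J$, build $N_j\subseteq X$ greedily, as in [23]. Scan the blocks in order of increasing $r_j$. If some earlier member of $N_j$ is within $4r_j(x)$ of $x$, call it $\pi_j(x)$. Otherwise add $x$ to $N_j$ and set $\pi_j(x)=x$. Let $N_J=X$ and $\pi_J(x)=x$.

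For $j<J$, the balls $B(u,2r_j(u))$ with $u\in N_j$ are disjoint. By Lemma 6, $N_0$ is a single point.

Every $y$ in such a ball has $r_j(y)>r_j(u)/2$. Otherwise $y$ was scanned before $u$, and $d(u,\pi_j(y))\le2r_j(u)+4r_j(y)\le4r_j(u)$, so $u$ would not have been added. For $j\ge1$, it follows that $r_{j-1}(u)\le r_{j-1}(y)+2r_j(u)\le5r_{j-1}(y)$. Averaging over each ball gives
$$\sum_{u\in N_j}r_{j-1}(u)\le10R^j\,\mathbb E_\mu r_{j-1}\qquad(1\le j\le J).\tag{5}$$
The case $j=J$ holds because $\mu(x)\ge R^{-J}$.

*Step 2: the vectors.* Set $q_j(x)=e_{\pi_j(x)}$. If $P_j(x,y)>0$, then $r_l(y)\le4r_l(x)$ for all $l\le j$. In particular,
$$d(\pi_{j+1}(x),\pi_j(y))\le(4+3+16)\,r_j(x)=23r_j(x).\tag{6}$$
Hence $\langle G,M_j(x,y)\rangle\le23^{p+1}R^{-j}t_j(x)$. Induction in (4) gives
$$\langle G,V_j(x)\rangle\le23^{p+1}\sum_{l<j}(4\eta)^{j-1-l}R^{-l}t_l(x).$$
Since $4\eta R=1/2$, Lemma 6 yields
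$$\sum_{j,x}\nu_j(x)\langle G,V_j(x)\rangle\le12R\cdot23^{p+1}\sum_l\mathbb E_\mu t_l\le C.$$

*Step 3: the matrices.* Fix $j<J$. For each index $i=(l,u)$ with $1\le l\le j+1$ and $u\in N_l$, put
$$b_i=e_u-e_{\pi_{l-1}(u)},\qquad\omega_i=4\cdot2^{j+1-l}\,r_{l-1}(u).$$
Then $\|b_i\|_G^{2a}\le2^{-(j+1-l)}\omega_i$. Apply Gram–Schmidt to the $b_i$ in the inner product of $G$, in order of decreasing $\omega_i$. Call the resulting unit vectors $f_i$, with $f_i=0$ when $b_i$ depends on its predecessors.

Take $u\in N_{j+1}$ and $u'\in N_j$. Write $b=e_u-e_{u'}$ and $\sigma=d(u,u')$. Following the maps $\pi_l$ from both points to $N_0$ expresses $b$ as a signed sum of the $b_i$, with at most two terms for each $l$. For $s>0$, the terms with $\omega_i\le s$ have a sum $b'$ with $\|b'\|_G^{2a}\le4s$.

Now expand $b=\sum_ic_if_i$, where $c_i=b^\top Gf_i$. The squared distance from $b$ to the span of $\{b_i:\omega_i>s\}$ is
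$$\sum_{i:\,\omega_i\le s}c_i^2\le\min(\sigma,4s)^{p+1}.$$
Therefore
$$\sum_i\frac{c_i^2}{\omega_i}\le\int_0^\infty\frac{\min(\sigma,4s)^{p+1}}{s^2}\,ds\le8\sigma^p.$$
By Cauchy–Schwarz, $b^{\otimes2}\preceq8\sigma^p\sum_i\omega_if_i^{\otimes2}$. By (6) and the identity $ap=1-a$, condition (3) holds with
$$S_j=8\cdot23^p\,R^{(a-1)j}\sum_i\omega_if_i^{\otimes2}.$$

Finally, $\langle G,f_i^{\otimes2}\rangle\le1$, so (5) gives
$$\langle G,S_j\rangle\le C\sum_{l\le j}(2R^{a-1})^{j-l}\,\mathbb E_\mu t_l.$$
Since $2R^{a-1}<1/2$, the sum over $j$ is at most $C$ by Lemma 6. ∎

### 5.3. One Fractional Spine for All Workloads

Lemma 7 controls the cost only for the workload used to define the fractional spine. The next lemma removes this restriction. It also bounds the PLB at every block.

**Lemma 8.** *There is an absolute constant $C_1$, a point $\theta^*\in\Theta$, and a certificate for $\theta^*$ with every $S_j$ positive definite, such that*
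$$\sum_{j<J}t_j(x)\le C_1\quad\text{for all }x\in X,\qquad\langle G',F\rangle\le C_1\quad\text{for all }G'\in\mathcal G.$$

*Proof.* For $\theta'=(G',\mu')$ and $\theta$ in $\Theta$, define
$$\Lambda(\theta',\theta)=\sum_{j<J}\mathbb E_{\mu'}t_j+\inf\,\langle G',F\rangle.$$
Here $t_j$ is computed from $\theta$, and the infimum is over the certificates for $\theta$. This function is concave in $\theta'$. Lemmas 6 and 7 give $\Lambda(\theta,\theta)\le C$.

We check lower semicontinuity in $\theta$. The first term is continuous. For the second, let $\theta_k\to\theta$, and take certificates for $\theta_k$ that are within $1/k$ of the infimum. Pass to a subsequence whose values tend to the lower limit, which we may assume is finite.

Since $G'$ is positive definite and $F\succeq\sum_jS_j$, these certificates are bounded, so a further subsequence converges. If $P_j(x,y)>0$ at $\theta$, the same holds at $\theta_k$ for large $k$. Hence the limit satisfies (3). The matrix $F$ is jointly continuous in $\theta$ and the certificate, which proves lower semicontinuity.

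The first part of Lemma 3 now gives $\theta^*$ with $\Lambda(\theta',\theta^*)\le C$ for all $\theta'$. Both terms of $\Lambda$ are nonnegative, so each is at most $C$. Taking $\mu'$ to be the average of $e_x$ and the uniform distribution gives $\sum_jt_j(x)\le2C$.

Each $G'\in\mathcal G$ has $\inf\langle G',F\rangle\le C$. The second part of Lemma 3 gives one certificate with $\langle G',F\rangle\le C+1$ for all $G'\in\mathcal G$. Adding a sufficiently small multiple of $I$ to each $S_j$ completes the proof. ∎

## 6. Rounding the Fractional Spine

Fix $\theta^*$ and the certificate from Lemma 8. For $1\le j<J$, let
$$T_j=2\sum_{l<j}(2\eta)^{j-1-l}S_l,\qquad K_j=T_j+\sum_y\nu_j(y)V_j(y).$$
Then $\sum_jK_j\preceq4F$.

Each $M_l(x,y)$ has rank at most one, so (3) gives $\operatorname{tr}(S_l^{-1}M_l(x,y))\le1$ when $P_l(x,y)>0$. By (4), $V_j(y)$ is the sum over $l<j$ of $\eta^{j-1-l}$ times an average of such matrices $M_l$. Hence
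$$\operatorname{tr}(T_j^{-1}V_j(y))\le\sum_{l<j}\tfrac12\,2^{-(j-1-l)}\le1.\tag{7}$$

### 6.1. Forming One Geolevel

The next lemma chooses parents for the geounits of geolevel $j+1$. In its third conclusion, the cost inherited from these geounits has coefficient exactly $\eta$, as in (4). The large constant multiplies only $K_j$, which does not depend on earlier choices. This is why the losses add across geolevels.

The use of leaders in the proof comes from the rounding of facility location programs [9].

**Lemma 9.** *Let $1\le j<J$, let $U\subseteq X$ be nonempty, and put*
$$\bar M=\sum_{u\in U}\sum_yP_j(u,y)M_j(u,y),\qquad\bar V=\sum_{u\in U}\sum_yP_j(u,y)V_j(y).$$
*Then there is a map $\phi:U\to X$ with the following properties.*

1. *$d(u,\phi(u))\le9r_j(u)$ for all $u\in U$.*
2. *$\sum_{u\in U}M_j(u,\phi(u))\preceq C(\bar M+S_j)$.*
3. *$\sum_{y\in\phi(U)}V_j(y)\preceq\eta\bar V+CK_j$.*

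*Proof.* We omit the subscript $j$. Let $k=\lceil96c_0/\eta\rceil$ and $D=12kc_0$, which are absolute constants.

*Step 1: clusters of bounded size.* For each $y\in X$ and $s\in(0,\nu(y)]$, split the set $\{u\in U:P(u,y)\ge s\}$ into as few groups of size at most $k$ as possible. Use the same split whenever the set is the same.

A *cluster* $c=(y_c,U_c)$ consists of a label $y$ and one of these groups. Its weight $w_c$ is the length of the set of $s$ for which it occurs. Since $P(u,y)\le\nu(y)$,
$$\sum_{c:\,y_c=y,\;u\in U_c}w_c=P(u,y),\qquad\sum_{c:\,y_c=y}w_c\le\nu(y)+\frac1k\sum_{u\in U}P(u,y).$$

*Step 2: boundedly many clusters for each member.* Let $M_c=\sum_{u\in U_c}M(u,y_c)$. Apply Lemma 2 with weights $Dw_c$ to the matrices
$$\frac1{3k}\Big(\operatorname{diag}(\mathbf 1_{U_c})\oplus S^{-1/2}M_cS^{-1/2}\oplus T^{-1/2}V(y_c)T^{-1/2}\Big).$$
Their traces are at most one, by (3) and (7). We obtain a multiset $\mathcal C$ of clusters.

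Let $\deg(u)$ be the number of clusters in $\mathcal C$ that contain $u$. Since $3kc_0=D/4$, the three diagonal blocks give $D/4\le\deg(u)\le3D$ for all $u\in U$, together with
$$\sum_{c\in\mathcal C}M_c\preceq2D\bar M+\frac D4S,\tag{8}$$
$$\sum_{c\in\mathcal C}V(y_c)\preceq2D\Big(\sum_y\nu(y)V(y)+\frac{\bar V}k\Big)+\frac D4T.\tag{9}$$

*Step 3: leaders.* Scan $U$ in order of increasing $r(u)$. Declare $u$ a *leader* if it shares no cluster of $\mathcal C$ with an earlier leader. Each cluster then contains at most one leader.

Assign each $u$ to a leader $u^*$ that shares a cluster with it and has $r(u^*)\le r(u)$, with each leader assigned to itself. At most $3kD$ members are assigned to any leader.

*Step 4: one cluster for each leader.* Give each cluster $c\in\mathcal C$ that contains a leader $u^*$ the weight $6c_0/\deg(u^*)\le24c_0/D$. Apply Lemma 2 to the matrices
$$\tfrac12\big(e_{u^*}^{\otimes2}\oplus T^{-1/2}V(y_c)T^{-1/2}\big).$$
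By the first block, the clusters of each leader receive total multiplicity at least $3c_0-2c_0>0$. Choose one such cluster $c^*$ of positive multiplicity for each leader. Set $\phi(u)=y_{c^*}$ for all $u$ assigned to that leader.

The second block and (9) give
$$\sum_{y\in\phi(U)}V(y)\preceq\frac{48c_0}D\sum_{c\in\mathcal C}V(y_c)+2c_0T\preceq\frac{96c_0}k\bar V+96c_0K.$$
This proves the third property.

Let $c$ be a cluster shared by $u$ and its leader $u^*$. Each step of the path $u,y_c,u^*,y_{c^*}$ has length at most $3r(u)$, which proves the first property. Since $t(u^*)\le t(u)$, the same path gives
$$M(u,\phi(u))\preceq3\big(M(u,y_c)+M(u^*,y_c)+M(u^*,y_{c^*})\big).$$
When we sum over $u$, each pair of a cluster and one of its members appears on the right at most $1+6kD$ times. The second property now follows from (8). ∎

### 6.2. Assembling the Spine

**Theorem 1.** *Let $p\in\{1,2\}$, and let $\mathcal G$ be any nonempty compact convex set of PSD matrices indexed by $X$. There is a spine $\mathcal T$ with $O(\log n)$ geolevels such that*
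$$\max_{G\in\mathcal G}\langle G,\Sigma_{\mathcal T}\rangle\le C\sup_{G\in\mathcal G}H(G)^{p+1}.$$
*Consequently, the three quantities*
$$\inf_{\mathcal T}\max_{G\in\mathcal G}\langle G,\Sigma_{\mathcal T}\rangle,\qquad\sup_{G\in\mathcal G}\inf_{\mathcal T}\langle G,\Sigma_{\mathcal T}\rangle,\qquad\sup_{G\in\mathcal G}H(G)^{p+1}$$
*agree up to absolute constant factors.*

*Proof.* The last statement follows from the first and Lemma 5.

The supremum of $H$ is finite by Lemma 5. If it is zero, every $G\in\mathcal G$ is a sum of squares of constant queries, and every spine has zero error. Otherwise, note that $H(cG)=c^aH(G)$. Adding $\varepsilon I$ to $G$ increases distances by at most $(2\varepsilon)^a$, and hence increases $H$ by at most $n(2\varepsilon)^a$. It does not decrease any error. After a small perturbation and a rescaling, we may therefore adopt the assumptions of Section 5.

*The tree.* Let $U_J=X$. For $j=J-1,\dots,1$, let $\phi_j$ be the map from Lemma 9 for $U=U_{j+1}$, and put $U_j=\phi_j(U_{j+1})$. The non-root vertices are the pairs $(j,u)$ with $1\le j\le J$ and $u\in U_j$. For $j\ge1$, the parent of $(j+1,u)$ is $(j,\phi_j(u))$. The vertices $(1,u)$ are the children of the root.

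For $0\le j<J$, give $(j+1,u)$ the share $t_j(u)/(2C_1)$.

*The PLB.* We use a chaining estimate in the style of [3]. Let $x=u_J,u_{J-1},\dots,u_1$ be the labels on a path, and put $s_j=r_j(x)+d(x,u_{j+1})$. Then $r_j(u_{j+1})\le s_j$.

For $j\ge1$, Lemma 9 gives $d(x,u_j)\le10s_j$, so $s_{j-1}\le r_{j-1}(x)+10s_j$. Also $s_{J-1}=r_{J-1}(x)$. Since $R^a\ge20$,
$$\sum_{j<J}R^{aj}s_j\le\sum_{j<J}t_j(x)+\tfrac12\sum_{j<J}R^{aj}s_j.$$
Thus $\sum_jt_j(u_{j+1})\le2C_1$ by Lemma 8, and the shares on the path sum to at most one.

*The variance.* For $0\le j<J$, define $\bar M_j$ and $\bar V_j$ as in Lemma 9 with $U=U_{j+1}$. Let $\Phi_j=\sum_{u\in U_j}V_j(u)$ for $j\ge1$. By (4),
$$\Phi_{j+1}=\bar M_j+\eta\bar V_j.$$
In particular, $\bar M_0=\Phi_1$. For $j\ge1$, the third property in Lemma 9 gives
$$\bar M_j\preceq\Phi_{j+1}-\Phi_j+CK_j.$$
These inequalities telescope. Since $\nu_J\ge1$, we have $\Phi_J\preceq F$, and therefore
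$$\sum_{j<J}\bar M_j\preceq\Phi_J+C\sum_jK_j\preceq CF.$$

Assign the vector $q_j(u)$ to the vertex $(j,u)$, and assign $q_0$ to the root. The edges at the root contribute $(2C_1)^p\bar M_0$ to the bound in Lemma 4. The other edges are controlled by the second property in Lemma 9. Hence
$$\Sigma_{\mathcal T}\preceq C\sum_{j<J}(\bar M_j+S_j)\preceq CF.$$
Lemma 8 now gives $\langle G,\Sigma_{\mathcal T}\rangle\le C$ for every $G\in\mathcal G$. ∎

## 7. The Pareto Frontier of Spines

The bypassing rule of [12, Theorem 2] identifies a local change that raises no variance. The next result describes the frontier globally. Up to a constant, it is convex, and so it is determined by weighted averages of errors.

**Theorem 2.** *Let $p\in\{1,2\}$.*

1. *For any spines $\mathcal T_1,\dots,\mathcal T_K$ on $X$ and any probability vector $w$, some spine $\mathcal T$ satisfies*
$$\Sigma_{\mathcal T}\preceq C\sum_iw_i\Sigma_{\mathcal T_i}.$$
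2. *Let $g_1,\dots,g_m$ be linear queries with variance targets $v_1,\dots,v_m>0$. Suppose that, for each probability vector $\alpha$, some spine $\mathcal T_\alpha$ satisfies $\sum_k\alpha_k\,g_k^\top\Sigma_{\mathcal T_\alpha}g_k/v_k\le1$. Then one spine $\mathcal T$ satisfies $g_k^\top\Sigma_{\mathcal T}g_k\le Cv_k$ for all $k$.*

*Proof.* Let $\bar\Sigma=\sum_iw_i\Sigma_{\mathcal T_i}$. By Lemma 4, its kernel is spanned by $\mathbf 1$. Hence
$$\mathcal G=\{G\succeq0:\;G\mathbf 1=0,\;\langle G,\bar\Sigma\rangle\le1\}$$
is compact and convex. For each $G\in\mathcal G$, some $i$ has $\langle G,\Sigma_{\mathcal T_i}\rangle\le1$.

Theorem 1 gives a spine with $\langle G,\Sigma_{\mathcal T}\rangle\le C$ on $\mathcal G$. Taking $G=g^{\otimes2}/(g^\top\bar\Sigma g)$ proves the desired inequality for nonzero $g\perp\mathbf 1$. Both matrices annihilate $\mathbf 1$, so the first claim follows.

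For the second, apply Theorem 1 to the convex hull of the matrices $g_k^{\otimes2}/v_k$. ∎

**Remark 1.** Theorem 2 also holds when the root is measured with noise and has a PLB share, as in [12, Section 5]. Attach a dummy block $o$ to the root by an edge carrying the root's share. By (1), with $g(o)=0$, the original variance matrix is the principal submatrix on $X$ of the new one.

Conversely, take a spine on $X\cup\{o\}$ and regard its shares as lying on the edges. Root it at $o$, prune any branches without blocks, and halve the shares. Deleting $o$ leaves a spine with a measured root, at a cost of a factor $2^p$ in variance.

In that setting, suppose every geounit measures the same histogram queries with the same query proportions. The full variance matrix is then the Kronecker product of the geographic variance matrix with a fixed PSD matrix [12, proof of Theorem 2]. The first claim of Theorem 2 therefore holds for all linear queries of the full histogram. ∎

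## 8. Accuracy Targets for Off-Spine Entities

In this section $p=1$, and queries are counts of areas $E\subseteq X$.

Call a symmetric matrix $L$ an *admissible Laplacian* if $L\mathbf 1=0$, its off-diagonal entries are nonpositive, and
$$(e_x-e_y)^{\otimes2}\preceq2L\quad\text{for all }x,y\in X.$$
Equivalently, $L$ is the Laplacian of a weighted graph on $X$ whose effective resistances are all at most $2$. By Lemma 4, every $\Sigma_{\mathcal T}$ is admissible.

For workloads made of areas, Lemma 5 extends to this larger class. This is a version of Bednorz's necessity theorem for majorizing measures [4], and we include a direct proof.

**Lemma 10.** *Let $L$ be an admissible Laplacian, and let $G$ be a nonnegative combination of matrices $\mathbf 1_E^{\otimes2}$. Then $H(G)^2\le162\langle G,L\rangle$.*

*Proof.* For such $G$, both $d$ and $d^2$ satisfy the triangle inequality. Fix $\mu$, and define
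$$h(x)=\int_0^\delta\mu(B(x,s))^{-1/2}\,ds,\qquad\psi_x(y)=\int_0^{d(x,y)}\mu(B(x,3s))^{-1/2}\,ds.$$
Some $y$ has $d(x,y)\ge\delta/2$, and then $\psi_x(y)-\psi_x(x)\ge h(x)/3$. Admissibility gives $h(x)^2\le18\,\psi_x^\top L\psi_x$.

The matrix $L$ is a nonnegative combination of the matrices $(e_y-e_z)^{\otimes2}$, and $H(G,\mu)^2\le\mathbb E_\mu h^2$. It therefore suffices to show that
$$\sum_x\mu(x)\big(\psi_x(y)-\psi_x(z)\big)^2\le9\sigma^2,\qquad\text{where }\sigma=d(y,z).\tag{10}$$
We may assume $\sigma>0$. Consider the blocks $x$ with $d(x,y)\le d(x,z)$. For $s\ge d(x,y)$, the ball $B(x,3s)$ contains $B(y,2s)$.

If $d(x,y)\le\sigma$, then
$$0\le\psi_x(z)-\psi_x(y)\le\int_0^{2\sigma}\mathbf 1[x\in B(y,s)]\;\mu(B(y,s))^{-1/2}\,ds.$$
As a function of $x$, the integrand has norm one in $L^2(\mu)$. By Minkowski's inequality, these blocks contribute at most $4\sigma^2$ to (10).

Now suppose $2^i\sigma<d(x,y)\le2^{i+1}\sigma$ for some $i\ge0$. The triangle inequality for $d^2$ gives $d(x,z)-d(x,y)\le2^{-i-1}\sigma$. Hence
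$$0\le\psi_x(z)-\psi_x(y)\le2^{-i-1}\sigma\;\mu(B(y,2^{i+1}\sigma))^{-1/2},$$
and these blocks contribute at most $4^{-i-1}\sigma^2$.

Summing over $i$, and repeating with $y$ and $z$ exchanged, bounds the left side of (10) by $2(4+\tfrac13)\sigma^2$. ∎

**Theorem 3.** *For Gaussian noise, the following hold.*

1. *For every admissible Laplacian $L$, some spine satisfies*
$$\mathbf 1_E^\top\Sigma_{\mathcal T}\mathbf 1_E\le C\,\mathbf 1_E^\top L\mathbf 1_E\quad\text{for all }E\subseteq X.$$
2. *Let $E_1,\dots,E_m$ be areas with targets $v_1,\dots,v_m>0$. Let $\lambda^*$ be the value of the semidefinite program*
$$\inf\{\lambda:\;L\text{ is an admissible Laplacian and }\mathbf 1_{E_k}^\top L\mathbf 1_{E_k}\le\lambda v_k\text{ for all }k\}.$$
*Then*
$$\lambda^*\le\inf_{\mathcal T}\max_k\frac{\mathbf 1_{E_k}^\top\Sigma_{\mathcal T}\mathbf 1_{E_k}}{v_k}\le C\lambda^*.$$
3. *Let a $\rho$-zCDP mechanism return block estimates that sum to the true total and are unbiased on every database. Suppose that, at some database with no empty block, its variance matrix $\Gamma$ is finite and has nonpositive off-diagonal entries. If $\rho\le1$, then some $\rho$-zCDP spine mechanism gives every area $E$ a variance of at most $C\,\mathbf 1_E^\top\Gamma\mathbf 1_E$. If the mechanism adds data-independent Gaussian noise, this holds for every $\rho>0$.*

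*Proof.* For the first claim, let $\mathcal G$ be the convex hull of the matrices $\mathbf 1_E^{\otimes2}/(\mathbf 1_E^\top L\mathbf 1_E)$ with $\emptyset\ne E\ne X$. The denominators are at least $1/2$. Every $G\in\mathcal G$ has $\langle G,L\rangle=1$, so Lemma 10 and Theorem 1 give the spine. The areas $\emptyset$ and $X$ have zero variance.

The second claim follows from the first and the admissibility of each $\Sigma_{\mathcal T}$.

For the third, we use the Chapman–Robbins inequality [8], as in [24]. Move a person from block $y$ to block $x$. By the definition of zCDP, the Rényi divergence of order two between the output distributions is at most $2\rho$. Their $\chi^2$ divergence is therefore at most $e^{2\rho}-1$.

The mean of the answer to a query $g$ changes by $g(x)-g(y)$, so Cauchy–Schwarz gives
$$(g(x)-g(y))^2\le(e^{2\rho}-1)\,g^\top\Gamma g.$$
Thus $L=(e^{2\rho}-1)\Gamma/2$ is admissible. Apply the first claim, and recall that the spine mechanism has variance matrix $\Sigma_{\mathcal T}/\rho$. The ratio $(e^{2\rho}-1)/(2\rho)$ is less than $4$ when $\rho\le1$.

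For additive Gaussian noise, $\rho$-zCDP is equivalent to $(e_x-e_y)^{\otimes2}\preceq2\rho\Gamma$ for all $x,y$. In that case we may take $L=\rho\Gamma$. ∎

**Remark 2.** The restriction to areas in Theorem 3 cannot be removed. The $m\times m$ grid has effective resistances $O(\log m)$ [7], so edge weights of order $\log m$ give an admissible $L$. Let $G$ consist of the two coordinate queries, each divided by $m$. Then $\langle G,L\rangle=O(\log m)$.

For uniform $\mu$ and $s\ge1/m$, we have $\mu(B(x,s))\le9s^2$. Hence $H(G)\ge\frac13\log(m/2)$. By Lemma 5, every spine has error $\Omega(\log^2m)$ on this workload. ∎

**Remark 3.** The program in Theorem 3 has size polynomial in the numbers of blocks and entities. It estimates the best attainable accuracy, but it does not return a spine. Our construction needs the point $\theta^*$ of Lemma 8, which comes from a fixed point theorem. We do not know whether the spines in Theorems 1–3 can be found in polynomial time. ∎
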